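\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\textbf{Exact exponential rates for the minimum bias of proper estimators in the group testing problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} When pools of a common size $k\ge2$ are tested without error, the prevalence $p$ has no unbiased estimator if sampling stops after $n$ tests, or after $n$ positive tests. The usual corrections leave a bias of $O(n^{-2})$. We determine how far this can be reduced by proper estimators, meaning those with values in $[0,1]$, uniformly over $0<p\le p_0$ with $k$ and $p_0<1$ fixed. Under each design the minimum bias is $\exp\{-(r+o(1))n\}$, and we find $r$ exactly as a function of $\theta_0=(1-p_0)^k$. For fixed sampling there is a threshold: proper estimators match the exponent of unrestricted ones if and only if $\theta_0\ge1/4$. Under both designs, every exponent below $r$ is achieved by proper estimators whose mean square error differs from that of the corresponding Burrows estimator by $O(n^{-5/2})$.

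\medskip\noindent\textbf{Keywords:} Bias reduction; group testing; inverse binomial sampling; minimum bias estimation.

\medskip\noindent\textbf{Subject Classifications:} 62F10; 62L12; 41A29.}

\section{Introduction}

Group testing, which goes back to Dorfman (1943), is used both to identify individuals carrying a trait and to estimate the prevalence $p$ of that trait. In the estimation problem a pool of $k$ individuals is negative with probability $(1-p)^k$, so $p$ must be recovered by taking a $k$th root. This makes the maximum likelihood estimator biased, and a long line of work has sought to correct it.

For a fixed number $n$ of pools, Burrows (1987) gave a simple modification with bias $O(n^{-2})$. Related corrections are due to Hepworth and Watson (2009) and Hepworth and Biggerstaff (2017). For sampling until a given number of positive pools, corrections were proposed by Hepworth (2013, 2019) and by Haber, Malinovsky and Albert (2018), who extended the Burrows estimator to that design. All of these methods address the leading term of the bias.

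Haber et al.\ (2018) also showed that neither design admits an unbiased estimator, although sampling until a given number of negative pools does. Haber and Malinovsky (2020) emphasized the further requirement that an estimator be proper, which we take to mean that its values lie in $[0,1]$. These results leave open how close to unbiased a proper estimator can be under the two standard designs.

Some bounds follow from other work. For fixed sampling with no restriction on the estimator, minimizing the bias is a problem of best polynomial approximation (Sirazhdinov, 1956; Hall, 1963). Proper estimators with exponentially small bias come from truncating the coin simulation algorithms of Nacu and Peres (2005) and, for fractional powers, Mendo (2019). The exponents given by these two approaches do not agree. A similar tension between approximation error and coefficient size appears in the support size problem of Wu and Yang (2019).

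In this paper we find the exact exponent under both designs, for error-free tests, any fixed $k\ge2$ and any fixed range $0<p\le p_0<1$. We prove a lower bound for all proper estimators and construct estimators which approach it while keeping the mean square error (MSE) of the Burrows estimator through order $n^{-2}$. The proofs use three classical ideas: the logarithmic integral of Paley and Wiener (see Koosis, 1988), the constrained zero distributions of Rakhmanov (1996), and the Keldysh--Sedov solution of a mixed boundary value problem (see Gakhov, 1966).

\section{Models}

Individuals are independently positive with probability $p$, and disjoint pools of size $k\ge2$ are tested without error. Write
\[
\alpha=1/k,\qquad \theta=(1-p)^k,\qquad \nu=\frac{k-1}{2k},
\]
so that $1-p=\theta^\alpha$. The number $Y$ of negative pools is sufficient in both models below, which are labelled as in Haber et al.\ (2018).

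\subsection{Model (a) - fixed binomial sampling}
Exactly $n$ pools are tested, and
\[
P(Y=y)=\binom ny\theta^y(1-\theta)^{n-y},\qquad y=0,\dots,n.
\]
For this model put $n_Y=n$.

\subsection{Model (b) - inverse binomial sampling (positive)}
Pools are tested until the $n$th positive, and
\[
P(Y=y)=\binom{n+y-1}{y}\theta^y(1-\theta)^n,\qquad y=0,1,\dots.
\]
For this model put $n_Y=n+Y-1$.

\subsection{Minimum bias}
In either model the Burrows estimator is
\[
\hat p_B=1-\left(\frac{Y+\nu}{n_Y+\nu}\right)^{1/k}.
\]
Fix $p_0\in(0,1)$ and let $\theta_0=(1-p_0)^k$. Our object of study is
\[
\beta_n=\inf_{0\le\hat p\le1}\ \sup_{0<p\le p_0}|\E_p(\hat p)-p|,
\]
with a superscript to indicate the model. Conditioning on $Y$ preserves both the bias and properness. It therefore makes no difference whether $\hat p$ may be randomized or depend on the order of the results. All limits are as $n\to\infty$ with $k$ and $p_0$ fixed. Proofs are in Appendix~\ref{app}.

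\section{Minimum bias under model (a)}

Without properness, the mean of an estimator can be any polynomial in $\theta$ of degree at most $n$. By Bernstein's theorem on analytic functions, the $n$th root of the minimum bias then has upper limit $e^{-r_0}$, where
\[
r_0=\log\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}.
\]

To describe the proper case, consider triples $(t_1,d,t_2)$ with $0<t_1\le1$, $d\in\{t_1,1\}$ and $t_2>d$. Put
\[
S(u)=\bigl|(u^2-t_1^2)(u^2-t_2^2)\bigr|^{1/2},\qquad
\mu(u)=\begin{cases}\artanh u,&0<u<t_1,\\ \pi,&t_1<u<d,\\0,&u>d,\end{cases}
\]
and impose the two equations
\begin{align}
t_1t_2\int_0^d\frac{\mu(u)}{uS(u)}\,du&=\frac{\pi^2}{2},\label{eq:t1}\\
\pi-\frac2\pi\int_0^d\frac{u\mu(u)}{S(u)}\,du&=2\arcsin\sqrt{\theta_0}.\label{eq:t2}
\end{align}

\begin{theorem}\label{thm:a}
For fixed $k\ge2$ and $p_0\in(0,1)$, the limit $r_a=-\lim n^{-1}\log\beta_n^{(a)}$ exists.
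\begin{enumerate}
\item[(i)] If $\theta_0\ge1/4$, then $r_a=r_0$.
\item[(ii)] If $\theta_0<1/4$, then $0<r_a<r_0$. A triple satisfying \eqref{eq:t1} and \eqref{eq:t2} exists, and for any such triple
\begin{equation}\label{eq:ra}
r_a=\frac2\pi\int_0^\infty\!\int_0^d\frac{u\mu(u)}{S(u)}
\left[\frac{\sqrt{(y^2+t_1^2)(y^2+t_2^2)}}{y^2+u^2}-1\right]du\,dy.
\end{equation}
\end{enumerate}
\end{theorem}

For example, with $k=2$ and $p\le1/2$ the smallest possible bias is $3^{-n+o(n)}$. The lower bound also holds for every sequential plan that tests at most $n$ pools of size $k$, since such a plan can be run on the data of model (a).

\section{Minimum bias under model (b)}

Under model (b) every polynomial in $\theta$ has an unbiased estimator (DeGroot, 1959). By the Weierstrass theorem, the infimum of the bias over unrestricted estimators is thus zero for each $n$, although it is not attained. For proper estimators the exponent is finite.

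\begin{theorem}\label{thm:b}
For fixed $k\ge2$ and $p_0\in(0,1)$, let $t_*>0$ be the unique solution of
\begin{equation}\label{eq:tstar}
\int_0^{t_*}\frac{\arctan u}{u}\,du=\pi\artanh\sqrt{\theta_0}.
\end{equation}
Then $r_b=-\lim n^{-1}\log\beta_n^{(b)}$ exists, and
\[
r_b=t_*\arctan t_*-\tfrac12\log(1+t_*^2).
\]
\end{theorem}

With $k=2$ and $p\le1/2$ this gives $t_*\approx2.28$ and $r_b\approx1.73$.

\section{Construction of estimators}

Write $1-\theta^\alpha=\sum_{j\ge1}a_j(1-\theta)^j$. The coefficients are positive and sum to one, with $a_1=\alpha$ and $\sum_{j>m}a_j$ of exact order $m^{-\alpha}$. Let $D_j$ indicate that the first $j$ pools are all positive. For $m\le n$,
\begin{equation}\label{eq:T0}
T^0=1-\sum_{j=1}^m a_jD_j
\end{equation}
is a proper estimator of $1-p$ in either model. This truncates the series used by Mendo (2019). With $m=n$ its bias has exponent $-\log(1-\theta_0)$, which is $0.29$ in the example above, compared with $r_a\approx1.10$ and $r_b\approx1.73$.

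We instead take $m$ to be a small fraction of $n$ and subtract a correction, built in Appendix~\ref{app:upper}, which cancels nearly all of the remaining series. The correction is exponentially small at every sample point, so properness is preserved.

\begin{theorem}\label{thm:mse}
Fix $k\ge2$, $p_0\in(0,1)$ and either model, and let $r$ be the corresponding exponent $r_a$ or $r_b$. For each $\sigma\in(0,r)$ there are proper estimators $\hat p_n$ such that, for all large $n$ and uniformly in $0<p\le p_0$,
\[
|\E_p(\hat p_n)-p|\le e^{-\sigma n},\qquad
\mathrm{MSE}_p(\hat p_n)=\mathrm{MSE}_p(\hat p_B)+O(n^{-5/2}).
\]
\end{theorem}

\section{Discussion}

The nonexistence results of Haber et al.\ (2018) now have an exact quantitative form on the exponential scale. The bias of the Burrows estimators can be reduced from $O(n^{-2})$ to $e^{-\sigma n}$ for every $\sigma<r$, with no change in the MSE through order $n^{-2}$. No proper estimators achieve $\sigma>r$.

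The exponent depends on $k$ and $p_0$ only through $\theta_0$, the smallest probability of a negative pool over the range considered. Under fixed sampling, properness costs nothing in the exponent exactly when this probability is at least one quarter. For small $p_0$ the condition is approximately $kp_0\le\log4$.

These results are asymptotic. We have not determined the subexponential factor in $\beta_n$, and we make no claim that the construction improves on $\hat p_B$ in small samples. The estimators also depend on the bound $p_0$. Misclassification and unequal pool sizes are not treated here.

\appendix
\section{Proofs}\label{app}

We work with estimators $T=1-\hat p$ of $\theta^\alpha$. Constants $C$ may change from line to line and do not depend on $n$.

\subsection{Preliminaries}

The two models are treated together using the following notation.
\[
\begin{array}{lll}
&\text{Model (a)}&\text{Model (b)}\\ \hline
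\Omega&\mathbb C&\{|z|<1\}\\
M(z)&|z|+|1-z|&|1-z|/(1-|z|)\\
z(\phi)&\sin^2(\phi/2),\ \phi\in\mathbb C\quad&\tanh^2(\phi/2),\ |\Im\phi|<\pi/2\\
V(y)&\log\cosh y&-\log\cos y\\
I(t)&\int_0^{|t|}\artanh u\,du&\int_0^{|t|}\arctan u\,du\\
\mathcal X&\mathbb Z&\mathbb R
\end{array}
\]
In model (a), set $I(t)=\infty$ for $|t|>1$. Integrals over $\mathbb Z$ are sums. Direct calculation gives
\[
M(z(\phi))=e^{V(\Im\phi)},\qquad I(t)=\sup_y\{ty-V(y)\}.
\]
Also $M(z)\ge\max(1,|1-z|)$ on $\Omega$, and $M=1$ on $[0,1)$. Analytic functions on $\Omega$ correspond to even analytic functions of $\phi$, which are $2\pi$-periodic in model (a). For $\theta_i\in(0,1)$, let $\phi_i$ be the smallest positive solution of $z(\phi_i)=\theta_i$.

\begin{lemma}\label{lem:coef}
If $|T|\le1$, then $P(\theta)=\E_\theta(T)$ extends analytically to $\Omega$, with $|P|\le M^n$. Conversely, let $n\ge2$ and let $Q$ be analytic on $\Omega$, real on $(0,1)$, and satisfy $|Q|\le A|1-z|M^{n-1}$. Then $Q(\theta)=\E_\theta(T)$ for an estimator with $|T|\le7A\sqrt n$.
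\end{lemma}

\begin{proof}
The first statement follows by taking absolute values in the sum defining $P$.

For the converse in model (a), $Q$ is a polynomial of degree at most $n$. Define $T$ by
\[
(1+u)^nQ\bigl(u/(1+u)\bigr)=\sum_yT(y)\binom nyu^y.
\]
The left side has modulus at most $A(1+|u|)^n$. In model (b), define $T$ by
\[
(1-z)^{-n}Q(z)=\sum_yT(y)\binom{n+y-1}{y}z^y.
\]
The left side has modulus at most $A(1-|z|)^{-(n-1)}$. In both cases Cauchy's estimate gives
\[
|T(y)|\binom{n_y}{y}s^y(1-s)^{n_y-y}\le A,\qquad0\le s\le1.
\]
At $s=y/n_y$, the factor multiplying $|T(y)|$ is the modal probability of a binomial law with variance at most $n$. By Chebyshev's inequality it is at least $(3/4)/(4\sqrt n+1)\ge1/(7\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:two}
Given $C>0$ and $\sigma_1>\sigma>0$, there is $\delta\in(0,1)$ with the following property for all $n$. Suppose $G$ is analytic on a disc of radius $R_0$, with $|G|\le e^{Cn}$ on the disc and $|G|\le e^{-\sigma_1n}$ on one radius. Then $|G|\le e^{-\sigma n}$ on the concentric disc of radius $\delta R_0$.
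\end{lemma}

\begin{proof}
Apply the two-constants theorem (Ransford, 1995) in the disc slit along that radius. The harmonic measure of the slit tends to one at the centre.
\end{proof}

\subsection{Profiles}

Call a function on the first quadrant \emph{regular} if it is analytic, real on the imaginary axis, bounded at infinity, and continuous up to the boundary except at finitely many positive points, where it grows at most logarithmically.

Let $\Phi$ be regular, with $\Phi(0)=0$ and $\Phi(\tau)=\phi_0+O(|\tau|^{-2})$ at infinity. For $t\ge0$ define
\[
\rho(t)=\frac{\Re\Phi(t)}\pi,\quad L(t)=\int_0^t\Im\Phi(u)\,du,\quad r=-L(\infty),\quad\omega(t)=\min\{I(t),r\},
\]
and extend these functions evenly. We call $\Phi$ a \emph{profile} with exponent $r$ if the following hold for $t>0$, apart from finitely many points.
\begin{enumerate}
\item[(P1)] $\rho\ge0$, and $L$ is negative and nonincreasing.
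\item[(P2)] In model (b), $L=-\omega$. In model (a), $\rho\le1$, with $L\le-\omega$ where $\rho<1$ and $L\ge-\omega$ where $\rho>0$.
\end{enumerate}
The function $\rho$ will be a density of zeros. In model (a) the zeros are placed at integers, which explains the constraint $\rho\le1$.

\begin{proposition}\label{prop}
If there is a profile with exponent $r$, then $-n^{-1}\log\beta_n\to r$, and the conclusion of Theorem~\ref{thm:mse} holds with this $r$.
\end{proposition}

We prove this in Appendices~\ref{app:lower} and~\ref{app:upper}. The three theorems then follow from the profiles exhibited in Appendices~\ref{app:b} and~\ref{app:a}.

We will use the representation
\begin{equation}\label{eq:cauchy}
G(\tau)=\frac2\pi\int_0^\infty\frac{u\Im G(u)}{u^2-\tau^2}\,du.
\end{equation}
It holds when $G$ is analytic in the quadrant, real on the imaginary axis, $O(1/|\tau|)$ at infinity, and continuous up to the boundary except at finitely many $t\ge0$, where it is $O(|\tau^2-t^2|^{-3/4})$. This is Cauchy's formula in the variable $\tau^2$, after reflection across the negative axis.

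Given a profile, put $h(\tau)=\Im\int_0^\tau\Phi$, and extend $h$ to $\mathbb C$ so that it is even in each coordinate. It is uniformly continuous and equals $L$ on $\mathbb R$. Applying \eqref{eq:cauchy} to $i\Phi(\tau)/\tau$ and integrating gives
\begin{equation}\label{eq:hpot}
h(\tau)=\int_0^\infty\rho(s)\log|1-\tau^2/s^2|\,ds,\qquad\tau\notin\mathbb R.
\end{equation}
In particular $h(x+iy)$ increases with $|y|$. In the upper half-plane $h-\phi_0y$ is bounded and harmonic. Hence, with $\mathcal P$ denoting the Poisson integral,
\begin{equation}\label{eq:hpois}
h(x+iy)=\phi_0|y|+\mathcal P[L](x+i|y|),\qquad-r\le\mathcal P[L]\le0.
\end{equation}
Moreover,
\begin{equation}\label{eq:flat}
\sup_xh(x+iy)=o(|y|)\quad\text{as }y\to0.
\end{equation}
Indeed, $L\le0$ and $\partial_yh=\Re\Phi$ tends to zero at the origin, while for $|x|\ge x_0>0$ we have $h(x+iy)\le L(x_0)+o(1)<0$. Finally, Cauchy's theorem for $\Phi-\phi_0$ on the quadrant gives
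\begin{equation}\label{eq:r}
r=\int_0^\infty\{\phi_0-\Phi(iy)\}\,dy.
\end{equation}

We next discretize $\rho$. Let $Z_n(s)=n\int_0^{s/n}\rho$. In model (b), let $\Lambda_n$ be the set of jump points of $\lfloor Z_n\rfloor$. In model (a), let it be the set of positive integers $j$ with $\lfloor Z_n(j)\rfloor>\lfloor Z_n(j-1)\rfloor$. The counting function of $\Lambda_n$ differs from $Z_n$ by at most $2$, and $\Lambda_n\subset[1,\infty)$ for large $n$. Put
\[
\Pi_n(\xi)=\prod_{\ell\in\Lambda_n}(1-\xi^2/\ell^2).
\]

\begin{lemma}\label{lem:prod}
There is a constant $C_0$ such that, for large $n$ and with uniform $o(n)$ terms,
\begin{align}
\bigl|\log|\Pi_n(\xi)|-nh(\xi/n)\bigr|&\le C_0\log(2+|\xi|),&&|\Im\xi|\ge1,\label{eq:p1}\\
|\Pi_n(x)|&\le(2+|x|)^{C_0}e^{-n\omega(x/n)+o(n)},&&x\in\mathcal X.\label{eq:p2}
\end{align}
In model (a), also
\begin{equation}\label{eq:p3}
|\Pi_n'(\ell)|\ge(2+\ell)^{-C_0}e^{-n\omega(\ell/n)-o(n)},\qquad\ell\in\Lambda_n.
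\end{equation}
\end{lemma}

\begin{proof}
Let $|\Im\xi|\ge1$. The function $s\mapsto\log|1-\xi^2/s^2|$ has at most two monotone pieces, because $|1-\xi^2u|^2$ is a convex quadratic in $u$. On $[1,\infty)$ it lies between $-\log(4|\xi|^2)$ and $\log(1+|\xi|^2)$. Its total variation there is thus $O(\log(2+|\xi|))$. Its integral against $dZ_n$ over $(0,1)$ obeys the same bound, as $\rho$ is bounded near zero. Integration by parts and \eqref{eq:hpot} give \eqref{eq:p1}.

Since the zeros are real, $|\Pi_n(x+iy)|$ increases with $|y|$. Thus $|\Pi_n(x)|\le|\Pi_n(x+i)|$. In model (a) the zeros are distinct integers, so
\[
|\Pi_n(\ell+i)|\le|\Pi_n'(\ell)|\prod_{j\ge1}(1+j^{-2}).
\]
By \eqref{eq:p1} and the uniform continuity of $h$, we obtain \eqref{eq:p2} and \eqref{eq:p3} with $L$ in place of $-\omega$. This settles model (b).

In model (a), the interval $((j-1)/n,j/n]$ meets $\{\rho<1\}$ in positive measure if $j\notin\Lambda_n$. It meets $\{\rho>0\}$ in positive measure if $j\in\Lambda_n$. The oscillations of $L$ and $\omega$ on these intervals tend to zero uniformly, since $\omega$ is uniformly continuous on each of $[0,1]$ and $(1,\infty)$. Now apply (P2), noting that \eqref{eq:p2} is trivial at the zeros and at $x=0$.
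\end{proof}

Fix an integer $J\ge C_0+2$.

\subsection{Proof of the lower bound}\label{app:lower}

We first remove the target $\theta^\alpha$ by applying a differential operator which annihilates it.

\begin{lemma}\label{lem:W}
Let $\sigma_1>\sigma>0$. Suppose that, along a sequence of $n$, proper estimators have means $P$ with $|P(\theta)-\theta^\alpha|\le e^{-\sigma_1n}$ on $[\theta_0,1)$. Put $N=n+2$ and
\[
W(z)=(1-z)^2\{zP'(z)-\alpha P(z)\}.
\]
There is $\theta_1\in(0,\theta_0)$ such that, for large $n$ in the sequence,
\begin{align}
|W(z)|&\le3N|1-z|M(z)^{N-1}\quad\text{on }\Omega,\label{eq:w1}\\
|W(\theta)|&\le(1-\theta)e^{-\sigma N}\quad\text{on }[\theta_1,1),\label{eq:w2}\\
\max_{[0,\theta_1]}|W|&\ge N^{-C}.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
Termwise differentiation gives $|z(1-z)P'|\le2nM^{n+1}$ in both models, and \eqref{eq:w1} follows.

Regard $\Delta=P-z^\alpha$ as a function of $\phi$. Take discs of a fixed small radius centred at the points of $[\phi_0,\pi]$ in model (a), or of $[\phi_0,\infty)$ in model (b). On each disc $\Delta$ is analytic and bounded by $e^{Cn}$, and on the right-hand radius $|\Delta|\le e^{-\sigma_1n}$. By Lemma~\ref{lem:two} and Cauchy's estimate, $\Delta$ and $d\Delta/d\phi$ are $O(e^{-(\sigma+\sigma_1)n/2})$ for $\theta\in[\theta_1,1)$, with some $\theta_1<\theta_0$. Since
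\[
W=(1-\theta)^2\left(\theta\frac{d\Delta}{d\theta}-\alpha\Delta\right)
\quad\text{and}\quad\frac{d\theta}{d\phi}\ge\theta(1-\theta),
\]
we obtain \eqref{eq:w2}.

Let $w=\max_{[0,\theta_0]}|W|$. Integrating $(\theta^{-\alpha}P)'=\theta^{-\alpha-1}(1-\theta)^{-2}W$ gives
\[
|P(\theta)-c_n\theta^\alpha|\le Cw\quad\text{on }[0,\theta_0],\qquad c_n=\theta_0^{-\alpha}P(\theta_0)\to1.
\]
Cauchy's estimate on discs of radius $1/n$ gives $|P'|\le Cn$ on this interval. Comparing $P(\theta)$ with $P(0)$ yields $c_n\theta^\alpha\le Cn\theta+Cw$. The choice $\theta=n^{-2/(1-\alpha)}$ shows that $w\ge N^{-C}$. Together with \eqref{eq:w2}, this proves \eqref{eq:w3}.
\end{proof}

Suppose now that $\limsup(-n^{-1}\log\beta_n)>r$. Then Lemma~\ref{lem:W} applies along a subsequence with $\sigma=r$. Regard $W$ as a function of $\phi$. For $x\in\mathcal X$ let $\widehat W(x)=\int We^{-ix\phi}d\phi$, the integral being over $[-\pi,\pi]$ in model (a) and over $\mathbb R$ in model (b). Shift the path of integration vertically and use \eqref{eq:w1}, together with $|1-z(\phi)|\le4e^{-|\Re\phi|}$ in model (b). This gives
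\[
|\widehat W(x)|\le CNe^{-NI(x/N)}.
\]
Define the entire function $F(\xi)=\int_{-\phi_1}^{\phi_1}We^{-i\xi\phi}d\phi$. By \eqref{eq:w2}, $F-\widehat W=O(e^{-rN})$ on $\mathcal X$. Hence
\begin{equation}\label{eq:F}
|F(\xi)|\le CNe^{\phi_1|\Im\xi|}\ \text{ on }\mathbb C,\qquad
|F(x)|\le CNe^{-N\omega(x/N)}\ \text{ on }\mathcal X.
\end{equation}
Frequencies $|x|>N^{2/3}$ contribute less than any power of $1/N$ to the inversion formula for $W$. By \eqref{eq:w3}, there is therefore a real $x_N$ with
\begin{equation}\label{eq:big}
|x_N|\le N^{2/3},\qquad|F(x_N)|\ge N^{-C}.
\end{equation}

Put $\gamma=\phi_0-\phi_1>0$. We claim that, uniformly for $|\xi|\le N$ and $|\Im\xi|\ge1$,
\begin{equation}\label{eq:claim}
\log|F(\xi)|\le Nh(\xi/N)-\gamma|\Im\xi|+o(N).
\end{equation}
In model (b), the function $\log|F|-\phi_1|\Im\xi|$ is subharmonic and bounded above in each half-plane. It is thus at most the Poisson integral of its boundary values. The claim follows from \eqref{eq:F}, $L=-\omega$ and \eqref{eq:hpois}.

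In model (a), let $G(\xi)=F(\xi)\{\xi^{-1}\sin(\gamma\xi/J)\}^J$. Consider squares centred at zero whose vertical sides pass through half-integers. For fixed $N$, \eqref{eq:p1}, \eqref{eq:hpois} and \eqref{eq:F} show that $G/\Pi_N=O(|\xi|^{-2})$ on these squares. For the portions with $|\Im\xi|\le1$ we use $|\Pi_N(x+iy)|\ge|\Pi_N(x+i)|/\cosh\pi$, which holds at half-integers $x$ by comparing factors. The residue theorem gives
\[
\frac{G(\xi)}{\Pi_N(\xi)}=\sum_{\ell\in\pm\Lambda_N}\frac{G(\ell)}{\Pi_N'(\ell)(\xi-\ell)}.
\]
By \eqref{eq:p3} and \eqref{eq:F}, $|G(\ell)/\Pi_N'(\ell)|\le e^{o(N)}\ell^{-2}$. Thus $|G|\le e^{o(N)}|\Pi_N|$ when $|\Im\xi|\ge1$. In that region $|\sin(\gamma\xi/J)|^J\ge e^{\gamma|\Im\xi|}/C$, so \eqref{eq:p1} proves the claim.

By \eqref{eq:flat}, choose $\eta\in(0,1/2)$ with $h(x+iy)\le\gamma|y|/2$ for $|y|\le\eta$. Average $\log|F|$ over the circle $|\xi-x_N|=\eta N$. Use \eqref{eq:claim} where $|\Im\xi|\ge1$ and \eqref{eq:F} on the rest. Subharmonicity gives
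\[
\log|F(x_N)|\le-\gamma\eta N/\pi+o(N),
\]
contradicting \eqref{eq:big}. Hence $\limsup(-n^{-1}\log\beta_n)\le r$.\qed

\subsection{Proof of the upper bound}\label{app:upper}

\begin{lemma}\label{lem:chi}
Let $\theta_2\in(\theta_0,1)$. There are $\delta_0,\kappa>0$ and, for large $n$, functions $\chi_n$ analytic on $\Omega$ and real on $(0,1)$, such that $\chi_n(0)=1$ and
\begin{align*}
|\chi_n|&\le e^{o(n)}M^n&&\text{on }\Omega,\\
|\chi_n|&\le e^{-rn+o(n)}&&\text{on }[\theta_2,1),\\
|1-\chi_n|&\le e^{-\kappa n}&&\text{on }\{|z|\le\delta_0\}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\gamma=(\phi_2-\phi_0)/4$, and define
\[
F(\xi)=\Pi_n(\xi)\left(\frac{\sin(\gamma\xi/J)}{\gamma\xi/J}\right)^J,\qquad
w(\phi)=\frac1{2\pi}\int_{\mathbb R}F(x)e^{ix\phi}\,dx.
\]
For each $n$, $F(\xi)=O\bigl((1+|\xi|)^{-2}e^{(\phi_0+\gamma)|\Im\xi|}\bigr)$. By the Paley--Wiener theorem, the real even function $w$ vanishes for $|\phi|\ge\phi_0+\gamma$. Also $\int w=F(0)=1$. Shifting the integral to $\Im\xi=\eta n$ gives, for $\phi\ge2\gamma$,
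\[
|w(\phi)|\le C\exp\Bigl\{n\bigl(\sup_xh(x+i\eta)-\gamma\eta\bigr)\Bigr\}.
\]
By \eqref{eq:flat}, this is exponentially small for a suitable fixed $\eta>0$.

Let $\psi$ be the convolution of $w$ with the indicator of $[-3\gamma,3\gamma]$. It vanishes for $|\phi|\ge\phi_2$ and is exponentially close to one on $[-\gamma,\gamma]$. Its Fourier transform is $\widehat\psi(x)=2F(x)\sin(3\gamma x)/x$, so \eqref{eq:p2} gives
\[
|\widehat\psi(x)|\le(1+|x|)^{-2}e^{-n\omega(x/n)+o(n)},\qquad x\in\mathcal X.
\]
Truncate the inversion formula by setting
\[
\tilde\chi(\phi)=\frac1{2\pi}\int_{\{x\in\mathcal X:\ I(x/n)\le r\}}\widehat\psi(x)e^{ix\phi}\,dx.
\]
This is even, entire, and periodic in model (a), so it defines an analytic function of $z\in\Omega$.

On the retained frequencies $\omega=I$ and $|xy|-nI(x/n)\le nV(y)$. Hence $|\tilde\chi|\le e^{o(n)}M^n$. On the discarded frequencies $\omega=r$. Hence $|\tilde\chi-\psi|\le e^{-rn+o(n)}$ on $\mathbb R$ in model (b), and on $[-\pi,\pi]$ in model (a), where we use $\phi_2<\pi$. In particular $1-\tilde\chi$ is exponentially small for $z\in[0,z(\gamma)]$. By Lemma~\ref{lem:two}, it is exponentially small on a fixed disc about $z=0$. Take $\chi_n=\tilde\chi/\tilde\chi(0)$.
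\end{proof}

Given $\sigma\in(0,r)$, choose $\varepsilon\in(0,1/2)$ and $\sigma_1$ with $\sigma<\sigma_1<(1-\varepsilon)r$. Let $R_0=\min(\theta_0,1-\theta_0)/3$. For the mean $P$ of any proper estimator, $|P-z^\alpha|\le e^{Cn}$ on $|z-\theta_0|\le2R_0$, with $C$ depending only on $\theta_0$. Take $\delta$ from Lemma~\ref{lem:two} and put $\theta_2=\theta_0+\delta R_0/2$. By that lemma, applied to the disc of radius $R_0$ about $\theta_2$, it suffices to construct a proper estimator with absolute bias at most $e^{-\sigma_1n}$ on $[\theta_2,1)$.

\medskip\noindent\emph{The correction.}
Let $m=\lceil\varepsilon n\rceil$, $\chi=\chi_{n-m-1}$ and
\[
K(z)=(1-z)^{m+1}\,\frac{1-\chi(z)}z.
\]
There is $\kappa_1>0$ such that, for large $n$,
\begin{equation}\label{eq:K}
|K(z)|\le e^{-\kappa_1n}|1-z|^2M(z)^{n-2}\quad\text{on }\Omega.
\end{equation}
For $|z|\le\delta_0$, this follows from the last bound of Lemma~\ref{lem:chi} and Schwarz's lemma. For $|z|\ge\delta_0$, the ratio $|1-z|/M(z)$ is at most $(1+\delta_0)/(1+2\delta_0)$ in model (a) and $1-\delta_0$ in model (b). Its $(m-1)$th power is exponentially small and absorbs the factor $e^{o(n)}$ in the first bound of that lemma.

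For $s\ge0$ let $z_s=(z+s)/(1+s)$. Then $z_s\in\Omega$ and $1-z_s=(1-z)/(1+s)$. The triangle inequality gives $M(z_s)\le M(z)$ in both models. Define
\[
d\lambda(s)=\frac{\sin\pi\alpha}{\pi}\,\frac{s^\alpha\,ds}{1+s},\qquad
Q(z)=\int_0^\infty K(z_s)\,d\lambda(s).
\]
By \eqref{eq:K}, $|Q|\le Ce^{-\kappa_1n}|1-z|^2M^{n-2}$.

When the first pool is positive, the later tests follow the same model with $n-1$ in place of $n$. Lemma~\ref{lem:coef} provides a statistic $T^1$ of those tests with mean $Q(\theta)/(1-\theta)$ and $|T^1|\le C\sqrt n\,e^{-\kappa_1n}$. With $T^0$ as in \eqref{eq:T0}, put
\[
T=\E(T^0-D_1T^1\mid Y),\qquad\hat p_n=1-T.
\]

\medskip\noindent\emph{Properness and bias.}
If $D_1=0$, then $T^0-D_1T^1=1$. If $D_1=1$, then $\sum_{j>m}a_j\le T^0\le1-\alpha$, and both margins exceed $|T^1|$ for large $n$. Thus $0\le T\le1$.

The beta integral gives $a_j=\int(1+s)^{-j}d\lambda(s)$. Writing $\theta_{[s]}=(\theta+s)/(1+s)$ and summing a geometric series, we find
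\[
\E_\theta(T)-\theta^\alpha=\sum_{j>m}a_j(1-\theta)^j-Q(\theta)
=\int_0^\infty\frac{(1-\theta_{[s]})^{m+1}}{\theta_{[s]}}\,\chi(\theta_{[s]})\,d\lambda(s).
\]
For $\theta\in[\theta_2,1)$, every $\theta_{[s]}$ lies in $[\theta_2,1)$. The absolute bias is therefore at most $e^{-(1-\varepsilon)rn+o(n)}\le e^{-\sigma_1n}$, as required.

\medskip\noindent\emph{Mean square error.}
Given $Y$, the $Y$ negative results are uniformly arranged among the first $n_Y$ tests. Hence $\E(D_j\mid Y)=U_j$ for $j\le m$, where
\[
U_j=\binom{n_Y-Y}{j}\Big/\binom{n_Y}{j}\le(1-Y/n_Y)^j.
\]
The Chu--Vandermonde identity gives
\[
T^*:=1-\sum_{j=1}^{n_Y-Y}a_jU_j=\frac{\Gamma(Y+1)\,\Gamma(n_Y+1-\alpha)}{\Gamma(Y+1-\alpha)\,\Gamma(n_Y+1)}.
\]
Consider the event $Y/n_Y\ge\theta_0/2$. Its complement has exponentially small probability uniformly in $\theta\ge\theta_0$, by stochastic monotonicity and Chernoff's bound. On this event $|T-T^*|\le(1-\theta_0/2)^m+\sup|T^1|$. Also $T^*=1-\hat p_B+O(n^{-2})$ there, because
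\[
\Gamma(x+1)/\Gamma(x+1-\alpha)=(x+\nu)^\alpha\{1+O(x^{-2})\}.
\]
Thus $\E_p(\hat p_n-\hat p_B)^2=O(n^{-4})$ uniformly.

On the same event $|\hat p_B-p|\le C(|Y/n_Y-\theta|+1/n)$. The usual unbiased estimator $Y/n_Y$ of $\theta$ has variance $O(1/n)$ uniformly in both models, so $\mathrm{MSE}_p(\hat p_B)=O(1/n)$. By the Cauchy--Schwarz inequality, the two MSEs differ by $O(n^{-5/2})$. This completes the proof of Proposition~\ref{prop}.\qed

\subsection{Proof of Theorem~\ref{thm:b}}\label{app:b}

Let $f(u)=u^{-1}\arctan u$ for $0<u<t_*$, and $f(u)=0$ for $u>t_*$. Define
\[
\Phi(\tau)=\frac{2\tau^2}\pi\int_0^\infty\frac{f(u)}{\tau^2-u^2}\,du.
\]
This function is regular and vanishes at zero. By \eqref{eq:tstar}, it equals $\phi_0+O(|\tau|^{-2})$ at infinity, where $\phi_0=2\artanh\sqrt{\theta_0}$. The Sokhotski--Plemelj formula gives $\Im\Phi(t)=-tf(t)$. Hence $r=I(t_*)$ and $L=-\min(I,r)$. Since the principal value of $\int_0^\infty(t^2-u^2)^{-1}du$ is zero and $f$ is nonincreasing,
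\[
\Re\Phi(t)=\frac{2t^2}\pi\int_0^\infty\frac{f(u)-f(t)}{t^2-u^2}\,du\ge0.
\]
So $\Phi$ is a profile, and Proposition~\ref{prop} applies.\qed

\subsection{Proof of Theorem~\ref{thm:a}}\label{app:a}

\noindent\emph{A profile for $\theta_0\ge1/4$.}
Put $t_2=(1-\theta_0)^{-1/2}$ and, with principal branches,
\[
\Phi(\tau)=-2i\artanh v(\tau),\qquad v(\tau)=\frac{\tau\sqrt{\theta_0}}{\sqrt{1-(1-\theta_0)\tau^2}}.
\]
This is regular, vanishes at zero, and equals $2\arcsin\sqrt{\theta_0}+O(|\tau|^{-2})$ at infinity. We have $\rho=0$ on $(0,1)$, $\rho=1$ on $(1,t_2)$, and $0<\rho<1$ on $(t_2,\infty)$. Also $\Im\Phi<0$ on $(0,t_2)$ and $\Im\Phi=0$ beyond $t_2$.

The only remaining requirement is $L\le-\omega$ on $(0,1)$. It suffices that $2\artanh v(t)\ge\artanh t$, or equivalently $2v/(1+v^2)\ge t$. As $v(t)$ increases with $\theta_0$, we need only check $\theta_0=1/4$. There the inequality reads $4-3t^2\ge(2-t^2)^2$, which is true on $(0,1)$.

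Finally, $\sin(\Phi(iy)/2)=y\sqrt{\theta_0/(1+y^2)}$. Inverting this relation in \eqref{eq:r} gives
\[
r=\int_0^{\phi_0}\frac{\sin(\phi/2)}{\sqrt{\theta_0-\sin^2(\phi/2)}}\,d\phi=r_0.
\]
Proposition~\ref{prop} now proves (i).

\medskip\noindent\emph{Existence of a triple for $\theta_0<1/4$.}
Equation \eqref{eq:t1} is equivalent to $A=B$, where
\[
A=\int_0^{\pi/2}\frac{\artanh(t_1\sin x)\,dx}{\sin x\sqrt{1-(t_1/t_2)^2\sin^2x}},\qquad
B=\pi\arcsin\left(\frac{t_1}d\sqrt{\frac{t_2^2-d^2}{t_2^2-t_1^2}}\right).
\]
The difference $A-B$ is jointly continuous and strictly decreasing in $t_2$. It is positive as $t_2\downarrow d$, because $A\to\infty$ if $d=t_1$ and $B\to0$ otherwise. As $t_2\to\infty$ it tends to $(\pi/2)\arcsin t_1-\pi\arcsin(t_1/d)<0$. Thus \eqref{eq:t1} determines $t_2$ as a continuous function of $(t_1,d)$.

Let $A_2$ be the integral $A$ with an extra factor $\sin^2x$. The left side of \eqref{eq:t2} equals
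\begin{equation}\label{eq:ivt}
2\arcsin\sqrt{\frac{t_2^2-d^2}{t_2^2-t_1^2}}-\frac{2t_1}{\pi t_2}A_2.
\end{equation}
Follow the path on which $d=t_1$ increases from $0$ to $1$, after which $d=1$ and $t_1$ decreases to $0$. At the first end, $A=\pi^2/2$ forces $t_1/t_2\to1$, and $0\le A-A_2=O(t_1)$. So \eqref{eq:ivt} tends to $0$. At the other end, for fixed $t_2>1$,
\[
(A-B)/t_1\to\pi/2-\pi\sqrt{1-t_2^{-2}}.
\]
The root $t_2$ therefore tends to $2/\sqrt3$, and \eqref{eq:ivt} tends to $\pi/3$. Since $0<2\arcsin\sqrt{\theta_0}<\pi/3$, some point of the path satisfies \eqref{eq:t2}.

\medskip\noindent\emph{A profile for $\theta_0<1/4$.}
Take any triple satisfying \eqref{eq:t1} and \eqref{eq:t2}. Let $R(\tau)=\sqrt{\tau^2-t_1^2}\sqrt{\tau^2-t_2^2}$. On the intervals $(0,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$, its boundary values are $-S$, $iS$ and $S$. Define
\[
\mathcal H[g](\tau)=\frac2\pi R(\tau)\int_0^\infty\frac{g(u)}{uS(u)}\,\frac{u^2}{u^2-\tau^2}\,du,\qquad\Phi=\pi+\mathcal H[\mu].
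\]
The factor $R$ cancels the inverse square root singularities of the integral. So $\Phi$ is regular, with a possible logarithmic singularity at $1$. Equations \eqref{eq:t1} and \eqref{eq:t2} say that $\Phi(0)=0$ and $\Phi=\phi_0+O(|\tau|^{-2})$. By the Sokhotski--Plemelj formula,
\[
\begin{array}{ll}
\Im\Phi(t)=-\artanh t\ \text{ on }(0,t_1),\quad&\Re\Phi=0\ \text{ on }(t_1,d),\\
\Re\Phi=\pi\ \text{ on }(d,t_2),&\Im\Phi=0\ \text{ on }(t_2,\infty).
\end{array}
\]

Two observations give the remaining signs. First, for any regular $G$, applying \eqref{eq:cauchy} to $G/R$ shows that $G=\mathcal H[g]$, where $g$ equals $-\Im G$, $-\Re G$ and $\Im G$ on $(0,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$ respectively.

Second, if $G(0)=0$ then $\int g/(uS)\,du=0$. Suppose in addition that $g$ changes sign once, from negative to positive, and that $t$ lies outside the convex hull of its support. Then the integral in $\mathcal H[g](t)$ is nonpositive, since $u^2/(u^2-t^2)$ decreases in $u$ on each side of $t$.

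Let $\Psi=\Phi+i\artanh\tau$. It is regular and vanishes at zero. On the positive axis, $\Re\Psi=\Re\Phi$ for $t<1$ and $\Re\Psi=\Re\Phi-\pi/2$ for $t>1$. So $\Psi$ is real on $(0,t_1)$, has real part in $[0,\pi]$ on $(t_1,t_2)$, and has positive imaginary part on $(t_2,\infty)$. We apply the observations to four functions.
\begin{enumerate}
\item For $G=\Psi$, the density $g$ vanishes on $(0,d)$ and changes from negative to positive at $t_2$. Hence $\rho\ge0$ on $(0,t_1)$, and $\Im\Phi(t)\le-\artanh t$ on $(t_1,d)$.
\item For $G=\Psi-\pi$, the density is nonnegative and vanishes on $(0,t_1)$. Hence $\rho\le1$ there. If $d=t_1$, the density vanishes up to $\min(1,t_2)$, so $\Im\Phi(t)\ge-\artanh t$ on $(t_1,\min(1,t_2))$.
\item For $G=\Phi-\pi$, the density is $\mu\ge0$. Hence $\Im\Phi\le0$ on $(d,t_2)$, and $\rho\le1$ on $(t_2,\infty)$.
\item For $G=-\Phi$, the density is negative on $(0,t_1)$, positive on $(d,t_2)$ and zero elsewhere. Hence $\rho\ge0$ on $(t_2,\infty)$.
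\end{enumerate}
These give (P1) and $\rho\le1$.

Where $\rho<1$, either $t\le d$ and $L\le-I$, or $t\ge t_2$ and $L=-r$. In both cases $L\le-\omega$. Where $\rho>0$, we need $L\ge-r$, which always holds, and $L\ge-I$, which is trivial for $t>1$. If $d=1$, a point $t<1$ with $\rho(t)>0$ lies in $[0,t_1]$, where $L=-I$. If $d=t_1$, item 2 and the constancy of $L$ beyond $t_2$ give $L\ge-I$ throughout $(0,1)$.

Thus $\Phi$ is a profile. Proposition~\ref{prop} and \eqref{eq:r} give the existence of $r_a>0$ and formula \eqref{eq:ra}.

\medskip\noindent\emph{Strict inequality for $\theta_0<1/4$.}
Let $\mathcal G$ be the Green function of $\mathbb C\setminus[\theta_0,1]$ with pole at infinity. For real $z<\theta_0$,
\[
\mathcal G(z)=\log\frac{(\sqrt{1-z}+\sqrt{\theta_0-z})^2}{1-\theta_0}.
\]
This is strictly decreasing, with $\mathcal G(0)=r_0$ and $\mathcal G'(0)=-\theta_0^{-1/2}<-2$. Since $M(-s)=1+2s$, we can fix $s\in(0,\theta_0/2)$, $\kappa>0$ and a small disc $\mathcal D$ about $-s$ on which $\log M-\mathcal G+r_0\le-2\kappa$.

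Suppose $r_a\ge r_0$. Then Lemma~\ref{lem:W} applies with any $\sigma\in(0,r_0)$, and $W$ is a polynomial of degree at most $N$. The function
\[
v_N=N^{-1}\log|W|-\mathcal G+r_0
\]
is subharmonic off $[\theta_0,1]$. By \eqref{eq:w2} and the Bernstein--Walsh inequality $|W|\le e^{N\mathcal G}\max_{[\theta_0,1]}|W|$, we have $v_N\le r_0-\sigma$. By \eqref{eq:w1}, $v_N\le-\kappa$ on $\mathcal D$ for large $N$.

By \eqref{eq:w3}, there is $z_N\in[0,\theta_0)$ with
\[
v_N(z_N)\ge r_0-\mathcal G(z_N)-o(1)\ge-o(1).
\]
In particular $\mathcal G(z_N)\ge\sigma-o(1)$, so $z_N$ is as close to zero as we wish when $\sigma$ is close to $r_0$ and $N$ is large. The circle of radius $s$ about $z_N$ then avoids $[\theta_0,1]$ and has at least a fraction $c>0$ of its length in $\mathcal D$, with $c$ independent of $\sigma$ and $N$. Averaging over this circle gives $0\le r_0-\sigma-c\kappa$ in the limit. This fails for $\sigma$ close to $r_0$, so $r_a<r_0$.\qed

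\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Burrows, P. M. (1987). Improved estimation of pathogen transmission rates by group testing. \emph{Phytopathology} 77: 363--365.
\item DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics} 30: 80--101.
\item Dorfman, R. (1943). The detection of defective members of large populations. \emph{Annals of Mathematical Statistics} 14: 436--440.
\item Gakhov, F. D. (1966). \emph{Boundary Value Problems}. Pergamon.
\item Haber, G. and Malinovsky, Y. (2020). On the construction of unbiased estimators for the group testing problem. \emph{Sankhy\=a A} 82. arXiv:1801.10547.
\item Haber, G., Malinovsky, Y. and Albert, P. S. (2018). Sequential estimation in the group testing problem. \emph{Sequential Analysis} 37. arXiv:1608.02241.
\item Hall, W. J. (1963). Estimators with minimum bias. In \emph{Mathematical Optimization Techniques}, R. Bellman, ed. University of California Press.
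\item Hepworth, G. (2013). Improved estimation of proportions using inverse binomial group testing. \emph{Journal of Agricultural, Biological, and Environmental Statistics} 18.
\item Hepworth, G. (2019). Bias correction of estimated proportions using inverse binomial group testing. \emph{Australian \& New Zealand Journal of Statistics} 61.
\item Hepworth, G. and Biggerstaff, B. J. (2017). Bias correction in estimating proportions by pooled testing. \emph{Journal of Agricultural, Biological, and Environmental Statistics} 22.
\item Hepworth, G. and Watson, R. (2009). Debiased estimation of proportions in group testing. \emph{Journal of the Royal Statistical Society, Series C} 58.
\item Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Processes and their Applications} 129. arXiv:1612.08923.
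\item Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15: 93--115.
\item Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sbornik: Mathematics} 187: 1213--1228.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Sirazhdinov, S. Kh. (1956). Concerning estimations with minimum bias for a binomial distribution. \emph{Theory of Probability and Its Applications} 1.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47. arXiv:1504.01227.
\end{list}

\end{document}
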